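# Disproving the Chakrabarty–Huang Conjecture with Sparse Harsanyi Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

This study settles a conjecture posed by Chakrabarty and Huang in 2012 in their work on testing coverage functions. The conjecture concerns multilinear polynomials whose coefficients of degree greater than $k$ all have the same strict sign. It asserts that such a polynomial has $O(k2^n/\sqrt n)$ zeros in $\{0,1\}^n$. Its sharp form asserts that the $k+1$ middle layers form a largest possible zero set. We disprove both statements. (i) Already for $k=1$, the number of zeros can exceed $2^n/\sqrt n$ by a factor $\exp\big(\Omega((\log n)^{1/4}/\log\log n)\big)$, so no polylogarithmic correction repairs the conjecture. (ii) For large $n$, the sharp form fails for every $k$ between $1$ and a constant fraction of $n$. The construction prescribes the average of a set function near a given layer while keeping its interactions sparse.

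## 1 Introduction

In the study of set functions, a basic question is how strongly the signs of the interactions between variables constrain the values of the function. If all interactions are positive, the function is strictly increasing, and Sperner's theorem bounds its number of zeros by the size of one middle layer of the cube. *How many zeros become possible if the interactions of order at most $k$ are unrestricted?*

Chakrabarty and Huang (2012, Conjecture 4.3) conjectured that the answer is $O(k2^n/\sqrt n)$, and more precisely that it is the total size of the $k+1$ middle layers. They verified this for symmetric functions. They also showed that the conjecture would make their hard instance for coverage testing far from all coverage functions in Hamming distance. To our knowledge, the general case has remained open.

We show that **the conjecture is false, already for $k=1$**. Our construction involves layer averages, which also appear in the analysis of sparse interactions in neural networks by Ren et al. (2024). They average the output of a network over all masks of one size. This average depends only on the total interaction effect of each order, so its growth constrains those totals. We design a function with a prescribed average. There are three steps.

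(i) We choose one interaction order and its total effect so that the average output has a prescribed value and growth rate near the middle layer. We realize this total by sparse random interactions of unit effect.

(ii) We subtract a polynomial in the mask size from a suitable transform of this output. The difference vanishes whenever the pair (mask size, output) lies on a fixed hyperbola.

(iii) We choose a hyperbola with unusually many integer points within a bounded number of standard deviations of the average output.

The resulting function has only two layers, at most, on which its average is zero. However, it vanishes on a small part of each of many layers, and these parts together are far larger than two layers.

## 2 Related Work

• *Interactions and layer averages.* The interactions used here are the dividends of Harsanyi (1963), also called Möbius coefficients. Ren et al. (2024, Lemma 2) express layer averages through the total effect of each order, and use this to bound the number of salient interactions. Their identity is a form of the symmetrization of Minsky and Papert (1969).

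• *Counting zeros on the cube.* The conjectured bound has the form of the theorem of Erdős (1945) on families without long chains. For polynomials of fixed degree whose top-degree coefficients are all nonzero, a bound of order $2^n/\sqrt n$ does hold. See Erdős (1945) for degree one, Kwan and Sauermann (2023) for degree two, and Grebennikov (2026) for every fixed degree. These results do not cover the conjecture, in which the degree is unbounded. The general upper bound that we know comes from families without Boolean algebras (Erdős and Kleitman, 1971; Gunderson et al., 1999). We recall it in Section 3.3.

• *Earlier ideas used in the construction.* Sparse random families of wide conjunctions go back to Talagrand (1996). Fox et al. (2021) studied the Poisson-type point probabilities of polynomials with nonnegative coefficients. Using a number with many divisors to put many integer points on a hyperbola is classical.

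## 3 Positive high-order interactions allow many zeros

### 3.1 Overview of the conjecture

• **Definition.** Let $N=\{1,\dots,n\}$. Every function $u:2^N\to\mathbb R$ has a unique expansion

$$u(T)=\sum_{S\subseteq T}I(S),\qquad I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}u(T).$$

We call $I(S)$ an *interaction* of *order* $|S|$. It is the coefficient of $\prod_{i\in S}x_i$ in the multilinear polynomial representing $u$. We do not require $u(\emptyset)=0$. The $m$-th *layer* consists of the sets of size $m$.

We call $u$ **$k$-positive** if $I(S)>0$ whenever $|S|>k$. Let $Z(n,k)$ be the largest number of zeros of a $k$-positive function. It is nondecreasing in $k$. Let $B(n,j)$ be the sum of the $j$ largest binomial coefficients $\binom nm$. All logarithms are natural.

• **The conjecture.** Chakrabarty and Huang state their conjecture with negative coefficients. After replacing $u$ by $-u$, it reads as follows for $k\ge1$.

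(1) *Asymptotic form.* $Z(n,k)=O(k2^n/\sqrt n)$.

(2) *Sharp form.* $Z(n,k)=B(n,k+1)$.

• **Average outputs.** Following Ren et al. (2024), write $\bar u^{(m)}=\mathbb E_{|T|=m}[u(T)]$ and $A^{(j)}=\sum_{|S|=j}I(S)$.

**Theorem 1** (Proven in Ren et al. (2024) and Appendix A.1). *For $0\le m\le n$,*

$$\bar u^{(m)}=\sum_{j=0}^n\frac{\binom mj}{\binom nj}A^{(j)}.$$

In particular, if all nonzero interactions have one order $w$, the average output is

$$\mu(m)=\kappa\binom mw,\qquad \kappa=A^{(w)}\Big/\binom nw. \tag{1}$$

The total effect sets the value of $\mu$ at one layer. The order sets its growth rate, since

$$\mu(m-1)=\Big(1-\frac wm\Big)\mu(m)\qquad(1\le m\le n). \tag{2}$$

The identity places no restriction on how the total effect is divided among the $w$-sets. We give these sets independent Poisson effects of mean $\kappa$. The output on a fixed set of size $m$ then equals $\nu$ with probability

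$$\pi(\mu(m),\nu),\qquad\text{where}\quad \pi(\mu,\nu)=e^{-\mu}\mu^\nu/\nu!.$$

### 3.2 Disproving the conjecture

We first state a condition under which prescribed output values on prescribed layers can be turned into zeros. For a sequence $g(0),\dots,g(K)$, write

$$\Delta^jg(0)=\sum_{i=0}^j(-1)^{j-i}\binom ji g(i).$$

**Condition 1.** *The real polynomial $p$ has degree $k$ and positive leading coefficient. The real numbers $a_0,\dots,a_K$ are such that $g(\nu)=p(a_\nu)$ satisfies $\Delta^jg(0)>0$ for $1\le j\le K$.*

The number $a_\nu$ is the layer on which the output $\nu$ will give a zero. It need not be an integer for every $\nu$, and this freedom is important below.

**Theorem 2** (Proven in Appendix A.2). *Let $1\le k<n$, $1\le w\le n$ and $\kappa>0$, and put $\mu(m)=\kappa\binom mw$. Assume Condition 1. Let $\mathcal E$ be the set of integer pairs $(m,\nu)$ with $0\le m\le n$ and $0\le\nu\le K$ such that*

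$$m=a_\nu\qquad\text{or}\qquad p(m)=p(a_\nu)=0.$$

*Then*

$$Z(n,k)\ \ge\sum_{(m,\nu)\in\mathcal E}\binom nm\,\pi(\mu(m),\nu). \tag{3}$$

A pair with $\mu(m)=\nu+O(\sqrt\nu)$ contributes about a $1/\sqrt\nu$ fraction of its layer. We produce many such pairs in two ways.

• **Case 1: When only the constant and linear terms are unrestricted.** Take $p(t)=t$, and let $a_\nu$ be an integer shift of $P/(2D-\nu)$. Condition 1 holds, and $a_\nu$ is an integer whenever $2D-\nu$ divides $P$. Using (1) and (2), we make the average output nearly tangent to this hyperbola at $\nu=D$. The two curves then stay within $O(\sqrt D)$ of each other for $D\le\nu\le D+D^{3/4}$.

It therefore suffices to find an integer $P$, small compared with $\sqrt n$, with far more than $\sqrt D$ divisors in $[D-D^{3/4},D]$. A product of small primes has this property for a suitable $D$.

**Theorem 3** (Proven in Appendix A.3). *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

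$$Z(n,1)\ \ge\ \exp\!\Big(c\,\frac{(\log n)^{1/4}}{\log\log n}\Big)\cdot\frac{2^n}{\sqrt n}.$$

Since $Z(n,k)\ge Z(n,1)$, the asymptotic form fails along every sequence $k=k(n)$ with

$$1\le k\le\exp\!\Big(\frac c2\cdot\frac{(\log n)^{1/4}}{\log\log n}\Big).$$

It still fails there if the conjectured bound is multiplied by any fixed power of $\log n$.

• **Case 2: When many orders are unrestricted.** Let $p$ vanish on the $k$ middle layers. Just above these layers, $p$ grows so quickly that Condition 1 needs no arithmetic structure. We make the average output small on the middle layers and let it rise above them. This keeps nearly all of the $k$ middle layers as zeros and adds many partial layers.

**Theorem 4** (Proven in Appendix A.4). *For every integer $L\ge1$ there is $c_L>0$ such that, for all sufficiently large $n$ and all $1\le k\le c_Ln$,*

$$Z(n,k)>B(n,k+L).$$

Taking $L=1$ disproves the sharp form throughout a linear range of $k$.

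### 3.3 When are there few zeros?

The following known or elementary bounds show which features a counterexample needs.

**Scenario 1.** If $k=0$, then $u$ is strictly increasing, and its zeros form an antichain. Sperner's theorem gives $Z(n,0)\le B(n,1)$. Thus $k=1$ is the first case in which the sharp bound can fail.

**Scenario 2.** If $u$ is $k$-positive and $k<n$, Theorem 1 shows that the $(k+1)$-st differences of $m\mapsto\bar u^{(m)}$ are positive. Such a sequence has at most $k+1$ zeros. Hence at most $k+1$ layers consist entirely of zeros. This is the argument of Chakrabarty and Huang for symmetric functions, and it shows that partial layers are necessary.

**Scenario 3.** Let $T_0,\dots,T_{k+1}$ be disjoint sets, all nonempty except possibly $T_0$. Consider the alternating sum of $u$ over the sets $T_0\cup\bigcup_{i\in J}T_i$, for $J\subseteq\{1,\dots,k+1\}$. Up to sign, it is the sum of $I(S)$ over those $S\subseteq\bigcup_iT_i$ that meet each of $T_1,\dots,T_{k+1}$. It is therefore nonzero when $u$ is $k$-positive. The zero set thus contains no Boolean algebra of dimension $k+1$, and Gunderson et al. (1999) gives

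$$Z(n,k)=O_k\big(n^{-1/2^{k+1}}2^n\big).$$

## 4 Significance of the counterexample

• Chakrabarty and Huang need the conjecture for some $k=\omega(\log n)$ to obtain a superpolynomial testing bound (their Lemma 4.4 and Remark 1). The range refuted by Theorem 3 includes every polylogarithmic $k$, so the failure reaches the parameters relevant to that application.

• A coverage function has the form $f(T)=\sum_{S\cap T\ne\emptyset}w_S$ with $w_S\ge0$. Take a function $u$ as in Theorem 3, and set $w_S=I(S)$ for $|S|\ge2$ and $w_S=1$ for singletons. Then $f(T)+u(N\setminus T)$ is affine in the indicator vector of $T$. Hence a coverage function with every weight strictly positive can agree with an affine function on as many sets as Theorem 3 provides.

• A quadratic polynomial with all pair coefficients positive has $O(2^n/\sqrt n)$ zeros, by Kwan and Sauermann (2023). Theorem 3 shows that adding higher-order terms of the same sign can destroy this Littlewood–Offord bound.

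## 5 Conclusion, discussions, and future challenges

Both forms of the Chakrabarty–Huang conjecture are false. Positivity of high-order interactions limits the number of layers with zero average. Sparse interactions can nevertheless produce exact zeros on many other layers.

Three questions are not answered here. First, we do not know whether $Z(n,1)=2^nn^{-1/2+o(1)}$. Second, the asymptotic form could still hold when $k$ is at least a fixed power of $n$. Third, the zero sets in Theorem 3 have density $o(1)$, so they do not contradict the belief of Chakrabarty and Huang that their hard instance is far from coverage.

## References

D. Chakrabarty and Z. Huang. Testing coverage functions. *ICALP*, 2012. arXiv:1205.1587 (the numbering cited here). Journal version: Recognizing coverage functions, *SIAM J. Discrete Math.*, 2015.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

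P. Erdős and D. Kleitman. On collections of subsets containing no 4-member Boolean algebra. *Proc. Amer. Math. Soc.*, 1971.

J. Fox, M. Kwan, and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.*, 2021.

A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.

D. Gunderson, V. Rödl, and A. Sidorenko. Extremal problems for sets forming Boolean algebras and complete partite hypergraphs. *J. Combin. Theory Ser. A*, 1999.

J. C. Harsanyi. A simplified bargaining model for the n-person cooperative game. *International Economic Review*, 1963.

M. Kwan and L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826, 2023.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

Q. Ren, J. Gao, W. Shen, and Q. Zhang. Where we have arrived in proving the emergence of sparse interaction primitives in DNNs. *ICLR*, 2024. arXiv:2305.01939.

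M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

## A Proof of theorems

### A.1 Proof of Theorem 1

*Proof.* A fixed $j$-set is contained in a uniformly random $m$-set with probability $\binom mj/\binom nj$. Average the expansion $u(T)=\sum_{S\subseteq T}I(S)$ over all $T$ of size $m$. ∎

### A.2 Proof of Theorem 2

We first show that strict positivity is needed at only one order.

**Lemma 1.** *Let $k<n$. Suppose that the interactions of $u$ are positive at order $k+1$ and nonnegative at all higher orders. Then some $k$-positive function has the same zeros as $u$.*

*Proof.* Suppose that the interactions are positive at orders $k+1,\dots,j$ and nonnegative above $j$, where $k+1\le j<n$. For $\varepsilon>0$, put

$$u'(T)=(1+\varepsilon|T|)\,u(T).$$

This function has the same zeros as $u$. Multiplying the polynomial of $u$ by $1+\varepsilon\sum_ix_i$ and using $x_i^2=x_i$ gives its interactions:

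$$I'(S)=(1+\varepsilon|S|)\,I(S)+\varepsilon\sum_{i\in S}I(S\setminus\{i\}).$$

These are positive at order $j+1$ and nonnegative at higher orders. For small $\varepsilon$, they also remain positive at orders $k+1,\dots,j$. Repeating this step until $j=n$ proves the lemma. ∎

A *counting function* is a function $X(T)=\#\{i:S_i\subseteq T\}$, where $S_1,\dots,S_\ell$ is a finite list of nonempty sets. Repetitions are allowed.

**Lemma 2.** *Let $1\le k<n$, assume Condition 1, and define $\mathcal E$ as in Theorem 2. For every counting function $X$, there is a $k$-positive function that vanishes on every $T$ with $(|T|,X(T))\in\mathcal E$.*

*Proof.* For $\varepsilon>0$, define

$$q(t)=(1-\varepsilon t)p(t),\qquad g_\varepsilon(\nu)=q(a_\nu),\qquad c_j=\Delta^jg_\varepsilon(0).$$

By Condition 1 and continuity, we can fix $\varepsilon$ so small that $c_1,\dots,c_K$ are positive. Put

$$u(T)=\sum_{j=0}^Kc_j\binom{X(T)}j-q(|T|). \tag{4}$$

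**Locating the zeros.** If $X(T)=\nu\le K$, Newton's interpolation formula gives

$$u(T)=q(a_\nu)-q(|T|).$$

This is zero if $|T|=a_\nu$. It is also zero if $p(|T|)=p(a_\nu)=0$.

**Checking the signs.** We have

$$\binom{X(T)}j=\sum_{J\subseteq\{1,\dots,\ell\},\ |J|=j}\mathbb 1\Big[\bigcup_{i\in J}S_i\subseteq T\Big].$$

Thus the sum in (4) has nonnegative interactions on all nonempty sets.

The polynomial $-q$ has degree $k+1$ and positive leading coefficient. We can therefore write $-q(t)=\sum_{j=0}^{k+1}b_j\binom tj$ with $b_{k+1}>0$. The function $\binom{|T|}j$ has interaction $1$ on every $j$-set and interaction $0$ elsewhere.

It follows that the interactions of $u$ are at least $b_{k+1}$ at order $k+1$ and nonnegative at higher orders. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Form a random list by including each $w$-subset of $N$ an independent Poisson$(\kappa)$ number of times. The list is finite almost surely. Let $X$ be its counting function.

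For a fixed set $T$ of size $m$, the variable $X(T)$ is a sum of $\binom mw$ independent Poisson$(\kappa)$ variables. It is therefore Poisson with mean $\mu(m)$. By linearity of expectation, the right side of (3) is the expected number of sets $T$ with $(|T|,X(T))\in\mathcal E$. Some list attains at least this number. Apply Lemma 2 to that list. ∎

### A.3 Proof of Theorem 3

We need one estimate for Poisson probabilities and one for divisors.

**Lemma 3.** *For $\mu>0$ and every integer $\nu\ge1$,*

$$\pi(\mu,\nu)\ge\frac1{e\sqrt\nu}\exp\Big(-\frac{(\mu-\nu)^2}\mu\Big).$$

*Proof.* The inequality $\nu!\le e\sqrt\nu\,(\nu/e)^\nu$ gives

$$\pi(\mu,\nu)\ge\frac1{e\sqrt\nu}\exp\big(\nu\log(\mu/\nu)-\mu+\nu\big).$$

Now use $\log(\mu/\nu)\ge1-\nu/\mu$. ∎

**Lemma 4.** *Let $y$ be sufficiently large, and put $r=\lfloor y^{1/4}/(30\log y)\rfloor$. There are positive integers $P$ and $D$ such that*

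$$D\mid P,\qquad D\ge(y/2)^r,\qquad D^2\le P\le4^y,$$

*and the interval $[D-D^{3/4},D]$ contains at least $2^r\sqrt D$ divisors of $P$.*

*Proof.* Let $P$ be the product of all primes up to $y$. The classical bound on this product gives $P\le4^y$.

By the prime number theorem, the number $h$ of primes in $(y/2,y]$ is at least $y/(3\log y)$ for large $y$. Consider the products of $r$ distinct primes from this interval. They are distinct divisors of $P$, they lie in $[(y/2)^r,y^r]$, and their number is

$$\binom hr\ge(h/r)^r\ge(10y^{3/4})^r.$$

Put $\lambda=(y/2)^{3r/4}$, and cover $[0,y^r]$ by at most $2y^r/\lambda$ intervals of length $\lambda$. One of these intervals contains at least

$$\frac{(10y^{3/4})^r\lambda}{2y^r}=\frac12\big(10\cdot2^{-3/4}\big)^ry^{r/2}\ge2^ry^{r/2}$$

of the products. Let $D$ be the largest product in that interval.

Since $D\ge(y/2)^r$, we have $\lambda\le D^{3/4}$. All the products in the interval therefore lie in $[D-D^{3/4},D]$. Since $D\le y^r$, there are at least $2^r\sqrt D$ of them.

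Finally, $h\ge4r$ for large $y$, so $P\ge(y/2)^{4r}\ge y^{2r}\ge D^2$. ∎

*Proof of Theorem 3.* All implied constants in this proof are absolute. Apply Lemma 4 with $y=(\log n)/10$. Then

$$D^2\le P\le n^{1/7},\qquad D\to\infty,\qquad r=\Theta\Big(\frac{(\log n)^{1/4}}{\log\log n}\Big).$$

Put $m_0=\lfloor n/2\rfloor$.

**Choosing the hyperbola.** Take $k=1$, $p(t)=t$, $K=2D-1$, and

$$a_\nu=m_0-\frac PD+\frac P{2D-\nu}\qquad(0\le\nu\le K).$$

Taking successive differences of $g(\nu)=a_\nu$ gives

$$\Delta^jg(0)=\frac{P\,j!}{2D(2D-1)\cdots(2D-j)}>0\qquad(1\le j\le K).$$

Thus Condition 1 holds.

Let $\mathcal J$ be the set of integers $j\in[0,D^{3/4}]$ such that $D-j$ divides $P$. By Lemma 4, $|\mathcal J|\ge2^r\sqrt D$. For $j\in\mathcal J$, we have $D+j\le K$ and

$$a_{D+j}=m_0+s_j,\qquad s_j=\frac P{D-j}-\frac PD=\frac PD\cdot\frac j{D-j}.$$

Here $s_j$ is an integer in $[0,P]$. Hence the pairs $(m_0+s_j,\,D+j)$ for $j\in\mathcal J$ are distinct members of $\mathcal E$.

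**Matching the average output.** Put

$$\gamma=D/P,\qquad w=\lceil\gamma m_0\rceil,\qquad\kappa=D\Big/\binom{m_0}w.$$

Then $1/P\le\gamma\le1/D$, $1\le w\le m_0$, and $\mu(m_0)=D$. For $m_0<m\le m_0+P$, we have

$$\frac wm=\gamma\big(1+O(P/n)\big)=\gamma\big(1+O(1/D)\big).$$

Equation (2) and $\gamma\le1/D$ now give

$$\log\frac{\mu(m)}{\mu(m-1)}=-\log\Big(1-\frac wm\Big)=\gamma\big(1+O(1/D)\big).$$

Sum this over $m_0<m\le m_0+s_j$. Since $\gamma s_j=j/(D-j)$ and $j^2/D^2\le D^{-1/2}$, we obtain

$$\log\frac{\mu(m_0+s_j)}D=\frac j{D-j}\big(1+O(1/D)\big)=\frac jD+O(D^{-1/2}).$$

Exponentiating, and using $j^2/D^2\le D^{-1/2}$ once more, yields

$$\mu(m_0+s_j)=D+j+O(\sqrt D)\qquad(j\in\mathcal J). \tag{5}$$

**Counting the zeros.** By (5) and Lemma 3,

$$\pi\big(\mu(m_0+s_j),\,D+j\big)=\Omega(D^{-1/2}).$$

Since $0\le s_j\le n^{1/7}$, we also have $\binom n{m_0+s_j}=\Omega(2^n/\sqrt n)$. Theorem 2 therefore gives

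$$Z(n,1)=\Omega\Big(\frac{|\mathcal J|}{\sqrt D}\cdot\frac{2^n}{\sqrt n}\Big)=\Omega\Big(2^r\,\frac{2^n}{\sqrt n}\Big).$$

The estimate for $r$ proves the theorem. ∎

### A.4 Proof of Theorem 4

*Proof.* We first fix constants depending only on $L$. Put

$$K=36(L+2)^2,\qquad\theta=\frac1{20K}.$$

Choose a positive integer $H$ with $(\theta/2)(1-\theta)^{-H}\ge K$. Choose $0<\beta\le\theta/2$ with $(1+\beta)^H\le2$. Set $c_L=\beta/4$ and $k_0=2^KH$. Throughout, $n$ is sufficiently large in terms of $L$.

**Case 1: $1\le k<k_0$.** Here $B(n,k+L)\le(k_0+L)2^n/\sqrt n$. The claim follows from Theorem 3 and $Z(n,k)\ge Z(n,1)$.

**Case 2: $k_0\le k\le c_Ln$.** Put $b=\lfloor(n+k)/2\rfloor$, so that $b\ge n/2$ and $b+H\le n$. The layers $b-k+1,\dots,b$ are $k$ largest layers. Consequently,

$$B(n,k+L)\le B(n,k)+L\binom nb. \tag{6}$$

For $1\le m\le b+H$, we have

$$\binom n{m-1}\Big/\binom nm=\frac m{n-m+1}\le\frac{1+c_L}{1-c_L}+o(1)\le1+\beta. \tag{7}$$

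**Choosing the average output.** Take $w=\lfloor n/(10K)\rfloor$, and choose $\kappa$ so that $\mu(b)=\theta/2$. Since $w\ge\theta n$, equation (2) gives

$$\mu(m-1)\le(1-\theta)\mu(m)\qquad(1\le m\le n). \tag{8}$$

For $m>b$ we have $w/m\le1/(5K)$, so (2) also gives

$$\mu(m)\le\Big(1+\frac1{4K}\Big)\mu(m-1). \tag{9}$$

Put $a_0=b$. For $1\le\nu\le K$, let $a_\nu$ be the least integer $m>b$ with $\mu(m)\ge\nu$. By (8) and the choice of $H$, this integer exists and is at most $b+H$. By (9),

$$\nu\le\mu(a_\nu)<\nu+\tfrac14\qquad(1\le\nu\le K). \tag{10}$$

In particular, $a_0<a_1<\dots<a_K$.

**Checking Condition 1.** Let

$$p(t)=\prod_{i=0}^{k-1}(t-b+i),\qquad g(\nu)=p(a_\nu).$$

Then $g(0)=0$ and $g(1)>0$. For integers $t$ with $b<t\le b+H$,

$$\frac{p(t+1)}{p(t)}=\frac{t-b+k}{t-b}\ge\frac kH\ge2^K.$$

Hence $g(\nu)\ge2^Kg(\nu-1)$ for $1\le\nu\le K$, and

$$\Delta^jg(0)\ge g(j)-(2^j-1)\,g(j-1)>0\qquad(1\le j\le K).$$

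**Counting the zeros.** The set $\mathcal E$ contains the pairs $(b-i,0)$ for $0\le i<k$. Use $e^{-\mu}\ge1-\mu$, then (7) and (8), and finally $(1+\beta)(1-\theta)\le1-\theta/2$. These pairs contribute to (3) at least

$$B(n,k)-\sum_{i=0}^{k-1}\binom n{b-i}\mu(b-i)\ \ge\ B(n,k)-\binom nb\frac\theta2\sum_{i\ge0}\Big(1-\frac\theta2\Big)^i=B(n,k)-\binom nb.$$

The set $\mathcal E$ also contains the pairs $(a_\nu,\nu)$ for $1\le\nu\le K$. By (7) and the choice of $\beta$, we have $\binom n{a_\nu}\ge\frac12\binom nb$. By (10) and Lemma 3,

$$\pi(\mu(a_\nu),\nu)\ge\frac{e^{-17/16}}{\sqrt\nu}\ge\frac1{3\sqrt\nu}.$$

These pairs therefore contribute at least

$$\frac16\binom nb\sum_{\nu=1}^K\frac1{\sqrt\nu}\ \ge\ \frac{\sqrt K}6\binom nb=(L+2)\binom nb.$$

Adding the two contributions and using (6), we conclude that

$$Z(n,k)\ge B(n,k)+(L+1)\binom nb>B(n,k+L).\qquad∎$$
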